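# Convergence of the MMS Iteration Method for Horizontal LCP of $H_+$-Matrices beyond the Comparison-Matrix Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wu (Mathematics, 11 (2023) 1842) gave a convergence condition of the modulus-based matrix splitting (MMS) method for the horizontal linear complementarity problem with $H_+$-matrices. We prove a weaker condition, expressed through the Jacobi matrices of four explicit matrices. It can be tested for any splittings, needs no sign or domination relation between the two system matrices, and contains the comparison-matrix condition behind their theorem. For splittings of Gauss–Seidel or block type, under a domination assumption, it yields smaller explicit lower bounds for the parameter matrix. For two specified families of compatible splittings, we show that the condition is optimal in a worst-case sense.

**Keywords:** horizontal linear complementarity problem; $H_+$-matrix; MMS iteration method; small-gain argument

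**MSC:** 65F10; 90C33

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0. \tag{1}$$

For $B=I$ it is the linear complementarity problem (LCP), whose applications are described in [1]. Bai [2] introduced the modulus-based matrix splitting (MMS) method for the LCP; see [3] for a recent survey. Mezzadri and Galligani [4] extended it to (1). Their convergence conditions for $H_+$-matrices were weakened by Zheng and Vong [5], and then by Li and Wu [6].

**The MMS method [4].** Choose $r>0$, a positive diagonal matrix $\Omega=\mathrm{diag}(\omega_j)$, and splittings $A=M_A-N_A$, $B=M_B-N_B$. Put $M=M_A+M_B\Omega$ and $N=N_A+N_B\Omega$. From $x^{(0)}\in\mathbb R^n$, compute

$$Mx^{(k+1)}=Nx^{(k)}+(B\Omega-A)|x^{(k)}|+rq, \tag{2}$$

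and set $z^{(k)}=\frac2r x^{(k)}_+$, $w^{(k)}=\frac2r\Omega x^{(k)}_-$, where $x_\pm=\max\{\pm x,0\}$.

With $F(x)=Ax_+-B\Omega x_-$, the iteration reads

$$M(x^{(k+1)}-x^{(k)})+2F(x^{(k)})=rq, \tag{3}$$

and its fixed points correspond one-to-one to the solutions of (1). We call the method *linearly convergent* if $M$ is nonsingular, there is a unique fixed point $x^*$ for each $q$, and

$$\|x^{(k)}-x^*\|_2\le C\eta^k\|x^{(0)}-x^*\|_2,$$

with $C$ and $\eta<1$ independent of $q$ and $x^{(0)}$.

We use the following notation. Inequalities, moduli and maxima of matrices are entrywise, and $e=(1,\dots,1)^T$. The diagonal part of $K$ is $D_K$, and its comparison matrix is $\langle K\rangle=|D_K|-|K-D_K|$. If the diagonal is positive, we put

$$J(K)=|K-D_K|D_K^{-1}.$$

Such a $K$ is an $H_+$-matrix if $\langle K\rangle$ is a nonsingular $M$-matrix, that is, if $\rho(J(K))<1$. A splitting $K=M_K-N_K$ is an $H$-splitting if $\langle M_K\rangle-|N_K|$ is a nonsingular $M$-matrix, and is $H$-compatible if $\langle M_K\rangle-|N_K|=\langle K\rangle$. Standard facts on nonnegative matrices and $M$-matrices are taken from [7].

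The result to be improved is the following.

**Theorem 1 ([6], Theorem 2).** *Let $A,B$ be $H_+$-matrices with $|b_{ij}|\omega_j\le|a_{ij}|$ and $a_{ij}b_{ij}\ge0$ for $i\ne j$. Suppose that the splitting of $A$ is an $H$-splitting, that of $B$ is $H$-compatible, and $M$ is an $H_+$-matrix. The MMS method converges in each of the following cases:*

*(a) $\Omega\ge D_AD_B^{-1}$;*

*(b) for a positive diagonal $D$ making $\langle M\rangle D$ strictly diagonally dominant,*

$$D_B^{-1}\Big(D_A-\tfrac12D^{-1}(\langle A\rangle+\langle M_A\rangle-|N_A|)D\Big)e<\Omega e<D_AD_B^{-1}e. \tag{4}$$

Its proof, which follows [5], starts from the one-step estimate

$$|x^{(k+1)}-x^*|\le\langle M\rangle^{-1}(|N|+|B\Omega-A|)\,|x^{(k)}-x^*|.$$

The most this estimate can give is convergence under the *comparison condition*

$$W:=\langle M\rangle-|N|-|B\Omega-A|\ \text{ is a nonsingular $M$-matrix.} \tag{5}$$

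Condition (5) does not distinguish between the Jacobi splitting, the Gauss–Seidel splitting, and no splitting at all. For $\Omega=\theta D_AD_B^{-1}$ with $\theta\le1$, it demands $\theta>\rho(J(A))$ in all three cases.

Our aim is a condition that goes beyond (5). We estimate the whole error history of each component in $\ell^2$, which retains cancellations between consecutive steps. Theorem 2 gives the condition, Corollary 1 shows that it contains (5) and Theorem 1, and Corollary 2 gives explicit parameter ranges. Theorems 3 and 4 prove worst-case optimality for two families of compatible splittings.

The tools come from control theory. We use a small-gain argument for interconnected systems [8], a multiplier inequality of Zames–Falb type [9,10] (applied to optimization algorithms in [11]), and Datko's passage from square summability to exponential decay [12]. An entrywise maximum of the Jacobi matrices of the system matrices was used for error bounds in [13]. We make no claim to contain conditions of other kinds, such as those based on positive definiteness or on norms involving $M^{-1}$, or those for the projected methods of [14].

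## 2. A Four-Matrix Convergence Condition

We begin with an example showing how much Theorem 1 can miss. Up to two signs, its matrices are those of [6]:

$$A=\begin{pmatrix}6&-2\\2&6\end{pmatrix},\qquad B=\begin{pmatrix}6&-1\\3&6\end{pmatrix},\qquad \Omega=\omega I. \tag{6}$$

Let $M_A,M_B$ be the lower triangular parts. Theorem 1 requires $1/3<\omega\le2/3$, and (5) requires $1/3<\omega<2\sqrt3$. In Section 3 we show that the method converges for all $q$ and $x^{(0)}$ exactly when $1/6<\omega<12$. This is the interval that the new condition gives.

From now on, $A$ and $B$ have positive diagonals. Define $\hat M=(\hat m_{ij})$ as follows:

- $\hat m_{jj}=\max\{m_{jj},\,a_{jj}+b_{jj}\omega_j\}$;
- for $i\ne j$, $\hat m_{ij}$ is the point nearest to $m_{ij}$ in the closed interval with endpoints $0$ and $a_{ij}+b_{ij}\omega_j$.

Thus $\hat M=M$ exactly when $A+B\Omega=M-N$ is $H$-compatible. Put

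$$J_1=J(A),\quad J_2=J(B)=J(B\Omega),\quad J_3=J(\hat M-A),\quad J_4=J(\hat M-B\Omega),$$

$$\kappa_j=\hat m_{jj}-\max\{a_{jj},b_{jj}\omega_j\}>0,\qquad E=|M-\hat M|\,\mathrm{diag}(\kappa_j)^{-1}.$$

Let $\Sigma=\{\tau\in\mathbb R^4:\tau\ge0,\ \sum_s\tau_s=1\}$. Define

$$G=\max\{J_1,J_2,J_3,J_4\}+E,\qquad G(\tau)_{ij}=\Big(\sum_{s=1}^4\tau_s\,(J_s)_{ij}^2\Big)^{1/2}+E_{ij}\quad(\tau\in\Sigma).$$

**Theorem 2.** *Let $A,B$ have positive diagonals, let $\Omega$ be a positive diagonal matrix, and let the splittings be arbitrary. The HLCP (1) has a unique solution for every $q$, and the MMS method is linearly convergent, in each of the following cases:*

*(a) $\rho(G)<1$;*

*(b) more generally, there is a vector $u>0$ with $u^TG(\tau)<u^T$ for all $\tau\in\Sigma$.*

Either condition forces $A$ and $B$ to be $H_+$-matrices. For a given $u$, checking (b) means maximizing one concave function on $\Sigma$ for each column.

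The proof rests on a lemma about scalar sequences. Here $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $\ell^2(\mathbb Z)$.

**Lemma 1.** *Let $\xi^*\in\mathbb R$, and let $(\xi^k)_{k\in\mathbb Z}$ be a real sequence such that $\varepsilon^k=\xi^k-\xi^*$ is square summable. Put*

$$p^k=\xi^k_+-\xi^*_+,\qquad h^k=\varepsilon^k-p^k,\qquad \delta^k=\tfrac12(\varepsilon^{k+1}-\varepsilon^k).$$

*Let $a_0,b_0>0$, $m_0\ge a_0+b_0$, and $\psi_0=a_0p+b_0h+m_0\delta$. Write $\mu=\min\{a_0,b_0\}$ and $\kappa=m_0-\max\{a_0,b_0\}$. Then*

$$m_0|\varepsilon^{k+1}|\le(m_0-2\mu)|\varepsilon^k|+2|\psi_0^k|,\qquad \mu\|\varepsilon\|\le\|\psi_0\|,\qquad \kappa\|\delta\|\le\|\psi_0\|. \tag{7}$$

*The first inequality holds without the summability assumption. Moreover, there is a single $\tau\in\Sigma$ such that, for all real $a,b,m$ with $m(m-a-b)\le0$,*

$$\|ap+bh+m\delta\|^2\le\Big[\tau_1\frac{a^2}{a_0^2}+\tau_2\frac{b^2}{b_0^2}+\tau_3\frac{(m-a)^2}{(m_0-a_0)^2}+\tau_4\frac{(m-b)^2}{(m_0-b_0)^2}\Big]\|\psi_0\|^2. \tag{8}$$

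**Proof.** The functions $t_+$ and $t-t_+$ are nondecreasing. Hence $p^kh^k\ge0$ and $|p^k|+|h^k|=|\varepsilon^k|$. In the identity

$$m_0\varepsilon^{k+1}=(m_0-2a_0)p^k+(m_0-2b_0)h^k+2\psi_0^k,$$

the coefficients of $p^k$ and $h^k$ have modulus at most $m_0-2\mu$. This gives the first inequality of (7), and taking norms gives the second.

Put $\alpha=-(\delta,p)$, $\beta=-(\delta,h)$ and $\chi=(p,h)\ge0$. The function $V(\xi)=\int_{\xi^*}^{\xi}(t_+-\xi^*_+)\,dt$ is convex, so

$$V(\xi^{k+1})-V(\xi^k)\ge2p^k\delta^k.$$

Since $V(\xi^k)\to0$ as $k\to\pm\infty$, summation gives $\alpha\ge0$. The same argument with $t-t_+$ in place of $t_+$ gives $\beta\ge0$. From $\|\varepsilon+2\delta\|=\|\varepsilon\|$ we obtain

$$\|\delta\|^2=\alpha+\beta.$$

Consequently $(\psi_0,\delta)=(m_0-a_0)\alpha+(m_0-b_0)\beta\ge\kappa\|\delta\|^2$, which proves the third inequality of (7).

Let $\gamma=\min\{\alpha,\beta\}$ and

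$$c_1=\|p\|^2-\alpha+\gamma,\quad c_2=\|h\|^2-\beta+\gamma,\quad c_3=\alpha-\gamma,\quad c_4=\beta-\gamma.$$

These four numbers are nonnegative. Indeed, $\|p+\delta\|^2=\|p\|^2-\alpha+\beta$, so $c_1=\min\{\|p\|^2,\|p+\delta\|^2\}$. Likewise $c_2=\min\{\|h\|^2,\|h+\delta\|^2\}$.

For arbitrary real $a,b,m$, expansion gives

$$
\begin{aligned}
\|ap+bh+m\delta\|^2
&=a^2(\|p\|^2-\alpha)+b^2(\|h\|^2-\beta)+\alpha(m-a)^2+\beta(m-b)^2+2\chi ab\\
&=c_1a^2+c_2b^2+c_3(m-a)^2+c_4(m-b)^2+2\chi ab+2\gamma m(m-a-b),
\end{aligned} \tag{9}
$$

where we used $(m-a)^2+(m-b)^2-a^2-b^2=2m(m-a-b)$. Set

$$\pi_1=c_1a_0^2+\chi a_0b_0,\quad \pi_2=c_2b_0^2+\chi a_0b_0,\quad \pi_3=c_3(m_0-a_0)^2,\quad \pi_4=c_4(m_0-b_0)^2.$$

For $(a_0,b_0,m_0)$, the last term of (9) is nonnegative, so $\sum_s\pi_s\le\|\psi_0\|^2$. Choose $\tau\in\Sigma$ with $\pi_s\le\tau_s\|\psi_0\|^2$ for all $s$.

If $m(m-a-b)\le0$, we may drop the last term of (9) and use $2ab\le a_0b_0(a^2/a_0^2+b^2/b_0^2)$. This gives (8). □

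**Proof of Theorem 2.** If (a) holds, then (b) holds with $u^T=e^T(I-G)^{-1}$, because $G(\tau)\le G$. So assume (b). By compactness, there is $\sigma<1$ with

$$u^TG(\tau)\le\sigma u^T\qquad(\tau\in\Sigma). \tag{10}$$

In particular, $u^T(J_s+E)\le\sigma u^T$ for each $s$.

*Step 1: solvability.* We use the norm $\|v\|_u=\sum_iu_i|v_i|$. With $v=D_Az-D_Bw$, problem (1) is equivalent to

$$v=q-(A-D_A)D_A^{-1}v_++(B-D_B)D_B^{-1}v_-.$$

Since $|v_+-v'_+|+|v_--v'_-|=|v-v'|$, the right side is a contraction with constant $\sigma$. Thus (1) has a unique solution, and (3) has a unique fixed point $x^*$.

Next, we have

$$|\hat m_{ij}|\le a_{jj}(J_1)_{ij}+(\hat m_{jj}-a_{jj})(J_3)_{ij}\quad(i\ne j),\qquad |m_{ij}-\hat m_{ij}|\le\hat m_{jj}E_{ij}\quad(\text{all }i,j).$$

So each column of $|MD_{\hat M}^{-1}-I|$ is bounded by a convex combination of the corresponding columns of $J_1+E$ and $J_3+E$. Hence $\|MD_{\hat M}^{-1}-I\|_u\le\sigma$, and $M$ is nonsingular.

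*Step 2: square summability.* Fix an integer $T\ge0$. For each $j$ we define a sequence $\xi_j$, with $\xi_j^*=x_j^*$ and associated sequences $\varepsilon_j,p_j,h_j,\delta_j$ as in Lemma 1. Write

$$\psi_{ij}=a_{ij}p_j+b_{ij}\omega_jh_j+\hat m_{ij}\delta_j.$$

Set $\xi_j^k=x_j^*$ for $k<0$, and $\xi_j^k=x_j^{(k)}$ for $0\le k\le T+1$. For $k\ge T+1$, determine $\xi_j^{k+1}$ recursively from $\psi_{jj}^k=0$.

By the first inequality of (7), the tail of $\varepsilon_j$ decays geometrically. Therefore Lemma 1 applies with $(a_0,b_0,m_0)=(a_{jj},b_{jj}\omega_j,\hat m_{jj})$. Put $y_j=\|\psi_{jj}\|$. For $i\ne j$, the definition of $\hat M$ gives $\hat m_{ij}(\hat m_{ij}-a_{ij}-b_{ij}\omega_j)\le0$. Hence there is $\tau^j\in\Sigma$, independent of $i$, such that

$$\|\psi_{ij}\|\le\big(G(\tau^j)_{ij}-E_{ij}\big)y_j\quad(i\ne j),\qquad |m_{ij}-\hat m_{ij}|\,\|\delta_j\|\le E_{ij}y_j\quad(\text{all }i). \tag{11}$$

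Subtracting $2F(x^*)=rq$ from (3) gives, for $0\le k\le T$,

$$\psi_{ii}^k=-\sum_{j\ne i}\psi_{ij}^k-\sum_j(m_{ij}-\hat m_{ij})\delta_j^k.$$

Outside this range, the only possibly nonzero term of $\psi_{ii}$ is $\psi_{ii}^{-1}=\frac12\hat m_{ii}\varepsilon_i^0$. By the triangle inequality and (11),

$$y_i\le\tfrac12\hat m_{ii}|\varepsilon_i^0|+\sum_jG(\tau^j)_{ij}\,y_j.$$

Multiply by $u_i$, sum over $i$, and apply (10) to each column. This gives

$$(1-\sigma)\sum_ju_jy_j\le\tfrac12\sum_iu_i\hat m_{ii}|\varepsilon_i^0|.$$

By (7), $\|\varepsilon_j\|\le y_j/\min\{a_{jj},b_{jj}\omega_j\}$. Letting $T\to\infty$, we obtain

$$\sum_{k\ge0}\|x^{(k)}-x^*\|_2^2\le C_0\|x^{(0)}-x^*\|_2^2, \tag{12}$$

where $C_0>1$ is independent of $q$ and $x^{(0)}$.

*Step 3: the linear rate.* Let $S_k=\sum_{i\ge k}\|x^{(i)}-x^*\|_2^2$. Applying (12) with initial vector $x^{(k)}$ gives $S_k\le C_0(S_k-S_{k+1})$. Thus $S_{k+1}\le(1-1/C_0)S_k$, and

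$$\|x^{(k)}-x^*\|_2^2\le C_0(1-1/C_0)^k\|x^{(0)}-x^*\|_2^2.\qquad\square$$

We now compare Theorem 2 with the earlier conditions. Let $\Delta=\min\{D_A,D_B\Omega\}$, let $Z$ be the off-diagonal part of $\max\{|A|,|B|\Omega\}$, and put

$$G_0=(Z+|M-\hat M|)\Delta^{-1}.$$

**Corollary 1.** *Let $A,B$ have positive diagonals. The hypotheses of Theorem 1 imply (5), and (5) implies $\rho(G)\le\rho(G_0)<1$. In case (b) of Theorem 1, we have $\rho(G)<\rho(G_0)$ whenever $A$ is irreducible and some pair $i\ne j$ satisfies $\hat m_{ij}\ne0$ and $|b_{ij}|\omega_j<|a_{ij}|$.*

**Proof.** Under the hypotheses of Theorem 1, $M_A$ and $M_B$ have positive diagonals. Also,

$$\langle B\rangle\Omega-|B\Omega-A|=\langle A\rangle-2(D_A-D_B\Omega)_+.$$

Therefore

$$W\ge\langle M_A\rangle-|N_A|+\langle A\rangle-2(D_A-D_B\Omega)_+.$$

In case (a), this gives $W\ge2(\langle M_A\rangle-|N_A|)$. In case (b), it gives $WDe>0$ by (4). Since the off-diagonal entries of $W$ are nonpositive, (5) follows in both cases.

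Now assume (5). Then $|m_{jj}|>|m_{jj}-a_{jj}-b_{jj}\omega_j|$, so $m_{jj}>0$. Abbreviate $a=a_{ij}$, $b=b_{ij}\omega_j$, $m=m_{ij}$ and $\hat m=\hat m_{ij}$. Then

$$
\begin{aligned}
|m|+|m-a-b|+|a-b|&=2\max\{|a|,|b|\}+2|m-\hat m| &&(i\ne j),\\
m-|m-a-b|-|a-b|&=2\min\{a,b\}-2|m-\hat m| &&(i=j).
\end{aligned}
$$

Hence $W=2(I-G_0)\Delta$, and $\rho(G_0)<1$.

For $i\ne j$, the number $\hat m-a$ lies between $-a$ and $b$, and $\hat m-b$ lies between $-b$ and $a$. Thus each of $A$, $B\Omega$, $\hat M-A$ and $\hat M-B\Omega$ has off-diagonal moduli at most $Z$ and diagonal at least $\Delta$. Since also $\kappa_j\ge\Delta_{jj}$, we get $G\le G_0$.

In the last assertion, $\Delta_{jj}=b_{jj}\omega_j<a_{jj}$. At the given position, the entries of $J_1$ and $J_4$ have denominators larger than $\Delta_{jj}$, and those of $J_2$ and $J_3$ have numerators smaller than $|a_{ij}|$. So $G\ne G_0$. As $G_0$ is irreducible, the Perron–Frobenius theorem gives the strict inequality. □

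For the usual splittings, Theorem 2 becomes explicit. We speak of *pattern splittings* if $M_A,M_B$ agree with $A,B$ on a common set of positions containing the diagonal, and vanish elsewhere. This covers the point and block Jacobi and Gauss–Seidel splittings, and the unsplit iteration $N_A=N_B=0$.

**Corollary 2.** *Let $A,B$ have positive diagonals. Consider pattern splittings with $|N_B|\Omega\le|N_A|$, and let $\Omega\ge\theta D_AD_B^{-1}$ with $0<\theta\le1$. Put*

$$L_A=J(M_A),\quad L_B=J(M_B),\quad L=\max\{L_A,L_B\},\quad U=|N_A|D_A^{-1}.$$

*The MMS method is linearly convergent in each of the following cases, where $u$ denotes some positive vector:*

*(a) $\rho(L)<1$ and $\theta>\rho((I-L)^{-1}U)$;*

*(b) $M_B$ is diagonal, $u^TL_A\le lu^T$ and $u^TU\le\nu u^T$ with $l,\nu>0$ and $l+\nu<1$, and*

$$\theta>\theta_*(l,\nu):=\tfrac12\Big(\sqrt{(1+\nu)^2-l^2}-\sqrt{(1-\nu)^2-l^2}\Big); \tag{13}$$

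*(c) $N_A=N_B=0$, $u^TJ(A)\le l_Au^T$, $u^TJ(B)\le l_Bu^T$ and $l_A^2+l_B^2<1$. In this case every positive diagonal $\Omega$ is admissible.*

**Proof.** Here $\hat M=M$ and $E=0$. Since $M-A=M_B\Omega+N_A$ and $M-B\Omega=M_A+N_B\Omega$,

$$J_1=L_A+U,\qquad J_3=L_B+UD_A(D_B\Omega)^{-1},\qquad J_2\le J_3,\qquad L_A\le J_4\le J_1. \tag{14}$$

Thus $G\le L+U/\theta$. In case (a), $(I-L)-U/\theta$ is a convergent regular splitting, so $\rho(L+U/\theta)<1$ and Theorem 2(a) applies.

With $t=\tau_1+\tau_4$, (14) also gives

$$G(\tau)\le\sqrt t\,L_A+\sqrt{1-t}\,L_B+\sqrt{t+(1-t)/\theta^2}\;U.$$

Case (c) follows from the Cauchy–Schwarz inequality and Theorem 2(b).

For case (b), it suffices to show that

$$\varphi(t,\theta):=l\sqrt t+\nu\sqrt{t+(1-t)/\theta^2}<1\qquad(0\le t\le1).$$

The number $y=\theta_*^2$ is the smaller root of $y^2-(1+\nu^2-l^2)y+\nu^2=0$. Hence $0<y\le\nu<1-l$ and $l^2/(1-y)+\nu^2/y=1$. By the Cauchy–Schwarz inequality,

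$$\varphi(t,\theta_*)=\frac{l}{\sqrt{1-y}}\sqrt{(1-y)t}+\frac{\nu}{\sqrt y}\sqrt{1-(1-y)t}\le1,$$

with equality at $t=l^2/(1-y)^2<1$. For $t<1$, $\varphi$ is strictly decreasing in $\theta$, and $\varphi(1,\theta)=l+\nu<1$. Therefore

$$\max_t\varphi(t,\theta)<1\ \text{ if }\theta>\theta_*,\qquad \max_t\varphi(t,\theta)>1\ \text{ if }\theta<\theta_*. \tag{15}$$

This proves (b). □

If $L_B\le L_A$, the bound in (a) is $\theta>\rho(\langle M_A\rangle^{-1}|N_A|)$. The Jacobi radius $\rho(J(A))$ required by (5) is thus replaced by the radius of the splitting actually used.

We turn to optimality. Let $R$ be a matrix each of whose columns is the corresponding column of $A$ or of $B\Omega$. Then

$$\text{linear convergence implies }\ \rho(I-2M^{-1}R)<1. \tag{16}$$

To see this, take $x_j^*=1$ for the columns from $A$, take $x_j^*=-1$ for the others, and put $rq=2F(x^*)$. By linear convergence, iterates starting near $x^*$ remain in its orthant and tend to $x^*$. In that orthant the error is multiplied by $I-2M^{-1}R$ at each step.

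The first optimality result concerns conditions that, like (4), use weighted row sums. For $i\ne j$, let $Q_{ij}$ be a $d\times d$ zero-one matrix with exactly one $1$ in each row, and let $Q_{ii}=I$. Replacing each $K\in\{A,B,M_A,M_B,\Omega\}$ by the block matrix $K'=(k_{ij}Q_{ij})$ gives a *lift* of the data. Every row of a lift has the same nonzero entries as an original row, and $K'(v\otimes e)=(Kv)\otimes e$. Hence lifts inherit the hypotheses of Theorem 1, condition (5), and the condition $\rho(G)<1$. Lifts of Gauss–Seidel splittings are again Gauss–Seidel splittings.

**Theorem 3.** *Let $A,B$ have positive diagonals. Suppose that $M=\hat M$ is an $H_+$-matrix and that $\max\{J_1,J_2\}\le\max\{J_3,J_4\}$. Then the MMS method is linearly convergent for every lift if and only if $\rho(G)<1$.*

*The hypotheses hold, in particular, for pattern splittings such that $M$ is an $H_+$-matrix, $|N_B|\Omega\le|N_A|$ and $\Omega\le D_AD_B^{-1}$.*

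**Proof.** Sufficiency follows from Theorem 2, and the last assertion follows from (14).

Suppose $\rho(G)\ge1$. For $t\in[0,1]$, put

$$K_1=M-tA,\qquad K_2=M-tB\Omega,\qquad H=\max\{J(K_1),J(K_2)\}.$$

Both $K_1$ and $K_2$ have positive diagonals. At $t=0$ we have $\rho(H)<1$, and at $t=1$ we have $H=G$. Fix $t\in(0,1]$ with $\rho(H)=1$, and a nonzero $v\ge0$ with $Hv=v$.

For $i\ne j$, choose $s_{ij}\in\{1,2\}$ attaining the maximum in $H_{ij}$. Choose $\epsilon_{ij}=\pm1$ with $\epsilon_{ij}(K_{s_{ij}})_{ij}\le0$. Take $d=4$ and index each block by $(s,\epsilon)\in\{1,2\}\times\{\pm1\}$. Put the $1$ in row $(s,\epsilon)$ of $Q_{ij}$ in column $(s_{ij},\epsilon\epsilon_{ij})$.

Let $R$ take its columns $(j,1,\epsilon)$ from $A'$ and its columns $(j,2,\epsilon)$ from $B'\Omega'$. Define the nonzero vector $y$ by $y_{(j,s,\epsilon)}=\epsilon v_j/(K_s)_{jj}$. Then

$$\big((M'-tR)y\big)_{(i,s,\epsilon)}=\epsilon\Big(v_i-\sum_{j\ne i}H_{ij}v_j\Big)=0.$$

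The matrix $M'$ is an $H_+$-matrix, hence nonsingular. Thus $I-2M'^{-1}R$ has the eigenvalue $1-2/t\le-1$. By (16), the method is not linearly convergent for this lift. □

So, under these hypotheses, Theorem 2(a) is the weakest sufficient condition for linear convergence that is inherited by lifts.

The second result concerns Theorem 2(b). Fix $\omega>0$ and real triples $(a_i,b_i,m_i)$, $i=0,\dots,d$. We say that a problem with $\Omega=\omega I$ *has this stencil* if every column of $(A,B,M)$ has triple $0$ on the diagonal, the other $d$ triples in distinct off-diagonal positions, and zeros elsewhere.

**Theorem 4.** *Suppose that $a_0,b_0>0$, that $m_0\ge a_0+\omega b_0$, that $m_i$ lies between $0$ and $a_i+\omega b_i$ for $i\ge1$, and that $\sum_{i\ge1}|m_i|<m_0$. Put*

$$\Gamma=\max_{0\le t\le1}\sum_{i=1}^d\Big(t\,\frac{a_i^2}{a_0^2}+(1-t)\frac{(m_i-a_i)^2}{(m_0-a_0)^2}\Big)^{1/2}.$$

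*(a) If $\Gamma<1$, the method is linearly convergent for every problem with this stencil in which each of $J_2,J_4$ is bounded by $J_1$ or by $J_3$. The latter requirement holds if $B$ is diagonal, and also for pattern splittings with $|N_B|\Omega\le|N_A|$.*

*(b) If $\Gamma>1$, some circulant problem with this stencil has $\rho(I-2M^{-1}A)>1$. For this problem the method is not linearly convergent.*

**Proof.** In (a), $E=0$. Moving the weights $\tau_2,\tau_4$ to the matrices that bound $J_2,J_4$ does not decrease $G(\tau)$. So $\Gamma<1$ is exactly Theorem 2(b) with $u=e$. If $B$ is diagonal, then $J_2=0$ and $J_4\le J_1$. For pattern splittings, use (14).

For (b), put

$$f_i(\lambda)=a_i(\lambda+1)+(m_i-a_i)(\lambda-1),\qquad g(\lambda)=\sum_{i\ge1}|f_i(\lambda)/f_0(\lambda)|.$$

The zero of $f_0$ is $1-2a_0/m_0\in(-1,1)$, so $g$ is continuous on $|\lambda|\ge1$. On the unit circle, with $t=|\lambda+1|^2/4$,

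$$|f_i(\lambda)|^2=4\big(ta_i^2+(1-t)(m_i-a_i)^2\big).$$

Hence the maximum of $g$ on the circle is $\Gamma>1$. At infinity, $g$ tends to $\sum_{i\ge1}|m_i|/m_0<1$. Therefore $g(\lambda_0)=1$ for some $|\lambda_0|>1$.

Choose complex numbers $\zeta_i$ of modulus one with $f_0(\lambda_0)+\sum_{i\ge1}\zeta_if_i(\lambda_0)=0$. Equivalently,

$$\lambda_0=1-2\,\frac{a_0+\sum_{i\ge1}a_i\zeta_i}{m_0+\sum_{i\ge1}m_i\zeta_i}. \tag{17}$$

For large $n$, approximate the $\zeta_i$ by $\zeta^{k_i}$, where $\zeta$ is a primitive $n$th root of unity and the $k_i\in\{1,\dots,n-1\}$ are distinct. For a close enough approximation, the right side of (17) still has modulus greater than one.

Let $P$ be the cyclic shift of order $n$. Put $A=a_0I+\sum_{i\ge1}a_iP^{k_i}$, and define $B$ and $M$ in the same way. The perturbed value of (17) is an eigenvalue of $I-2M^{-1}A$. Now apply (16). □

**Corollary 3.** *The constants in Corollary 2(b) and (c) are best possible, even for $M$-matrices. More precisely, linear convergence fails for some problem satisfying the other hypotheses of the respective case whenever*

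- *$l,\nu>0$, $l+\nu<1$ and $0<\theta<\theta_*(l,\nu)$; or*
- *$0<l_A,l_B<1$ and $l_A^2+l_B^2>1$.*

**Proof.** In the first case, take $\omega=\theta$ and the stencil

$$(1,1,1+\omega),\quad(-l,0,-l),\quad(-\nu,0,0).$$

Then $\Gamma>1$ by (15). In the second case, take any $\omega>0$ and the stencil

$$(1,1,1+\omega),\quad(-l_A,0,-l_A),\quad(0,-l_B,-\omega l_B).$$

Then $\Gamma=(l_A^2+l_B^2)^{1/2}>1$. Both stencils give $M$-matrices and satisfy the other hypotheses with $u=e$, so Theorem 4(b) applies. □

For $\omega\ne1$, these examples can be made to fail from almost every initial vector. Multiply all off-diagonal entries by a factor $\varsigma<1$. For each $R$ as in (16), $\det(M-2R)$ is a polynomial in $\varsigma$ whose value at $0$ is $\pm(1-\omega)^n\ne0$. Choose $\varsigma$ near $1$ so that all these determinants are nonzero and $\rho(I-2M^{-1}A)>1$ still holds. Preimages of null sets under the iteration map are then null.

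Now choose $q$ with $x^*>0$. This fixed point is unique by the contraction argument in Step 1. A convergent orbit eventually stays in the positive orthant, so it enters the proper affine subspace $x^*+\{y:(I-2M^{-1}A)^ky\to0\}$. The initial vectors of such orbits form a null set.

## 3. Numerical Examples

We compare the parameter ranges on three examples. All values are obtained from closed formulas; no machine experiments are reported.

**Example 1.** For (6) with the Gauss–Seidel splitting,

$$M-A=\begin{pmatrix}6\omega&2\\3\omega&6\omega\end{pmatrix},\quad M-\omega B=\begin{pmatrix}6&\omega\\2&6\end{pmatrix},\quad G=\begin{pmatrix}0&\max\{\frac13,\frac1{3\omega},\frac\omega6\}\\ \frac12&0\end{pmatrix}.$$

So $\rho(G)<1$ exactly for $1/6<\omega<12$.

For the converse, consider $K_\Lambda=(M-A)\Lambda+(M-\omega B)(I-\Lambda)$ with $\Lambda=\mathrm{diag}(1,\lambda)$. Its determinant is $6\omega(6\omega-1)$ at $\lambda=1$, and $3\omega(12-\omega)$ at $\lambda=0$. If $\omega\le1/6$ or $\omega\ge12$, there are therefore $\lambda\in[0,1]$ and $v\ne0$ with $K_\Lambda v=0$. Put

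$$x'=\Lambda v_+-(I-\Lambda)v_-,\qquad x=\Lambda v_--(I-\Lambda)v_+.$$

Then $x'-x=v$ and $x'_+-x_+=\Lambda v$, so $M(x'-x)=F(x')-F(x)$. For $rq=F(x)+F(x')$, iteration (3) started at $x$ alternates between $x$ and $x'$. Thus Theorem 2 gives the exact convergence interval.

**Example 2.** This is the test problem of [6]. Let $S=\mathrm{tridiag}(-1,4,-1)\in\mathbb R^{m\times m}$ with $m\ge2$, and let

$$B=I\otimes S,\qquad A=B+\mathrm{tridiag}(-1,0,-1)\otimes I+4I.$$

Use the Gauss–Seidel splittings and $\Omega=\omega I$. Write $c=\cos\frac{\pi}{m+1}$, $\bar\omega=\max\{1,\omega\}$ and $\mu=\min\{8,4\omega\}$. Then

$$G=I\otimes\mathrm{tridiag}\big(\tfrac14,0,\tfrac{\bar\omega}{\mu}\big)+\mathrm{tridiag}\big(\tfrac18,0,\tfrac1\mu\big)\otimes I,$$

$$\rho(G)=\frac{c\,(\sqrt{\bar\omega}+1/\sqrt2)}{\sqrt\mu},\qquad \rho(G_0)=\frac{2c(\bar\omega+1)}{\mu}.$$

Condition (5) is $c<\omega<4/c-1$. Theorem 1 also needs $\omega\le1$, because of its domination hypothesis.

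For $0.68\le\omega\le1$, we apply Theorem 2(b) with $u=e$. By (14), with $t=\tau_1+\tau_4$, each column sum of $8G(\tau)$ is at most

$$\sqrt{4-3t}+\sqrt t+2\sqrt{t+4(1-t)/0.68^2}\le7.89-3.35t+\sqrt t<8.$$

Here the first and third terms were bounded by their tangent lines at $t=0$. Table 1 collects the resulting ranges.

**Table 1.** Values of $\omega$ certified for all $m$ in Example 2.

| Condition | Range |
|---|---|
| Theorem 1 | $\omega=1$ |
| Comparison condition (5) | $1\le\omega\le3$ |
| Theorem 2(a) | $(3+2\sqrt2)/8\le\omega\le4.5$ |
| Theorem 2(b) | at least $0.68\le\omega\le4.5$ |

**Example 3.** Let $B=I$ and $A=I-lP^{k_1}-\nu P^{k_2}$, with distinct $k_1,k_2\in\{1,\dots,n-1\}$. Take $M_A=I-lP^{k_1}$, $M_B=I$ and $\Omega=\theta I$. Table 2 lists the lower thresholds for $\theta$. By Corollary 3, the last one is the best that is valid for all $n,k_1,k_2$.

**Table 2.** Lower thresholds for $\theta$ in Example 3, rounded to three decimals.

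| $(l,\nu)$ | Theorem 1 and (5): $l+\nu$ | Corollary 2(a): $\nu/(1-l)$ | Corollary 2(b): $\theta_*$ |
|---|---|---|---|
| $(0.45,\,0.45)$ | 0.900 | 0.818 | 0.531 |
| $(0.80,\,0.10)$ | 0.900 | 0.500 | 0.171 |

## 4. Conclusions

For system matrices with positive diagonals, we have obtained a convergence condition of the MMS method that contains the theorem of Li and Wu and the comparison condition (5). When $A+B\Omega=M-N$ is $H$-compatible, it involves only the Jacobi matrices of $A$, $B\Omega$, $M-A$ and $M-B\Omega$. Under the hypotheses of Theorems 3 and 4, it is optimal over lifts and, apart from the boundary case $\Gamma=1$, over problems with a given stencil. We do not claim that it is necessary for every individual problem, or that the correction $E$ for incompatible splittings is the smallest possible.
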